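\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathrm{Re}\,}
\begin{document}

\title{Information capacity of a dispersion-free fiber model with direct detection:\\ twice the linear growth rate at fixed noise bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the lossless Kerr fiber with zero dispersion and distributed amplifier noise as a waveform channel, on periodic frames of arbitrary length. The input has bandwidth $W$ and the noise has bandwidth $B\ge W$. The receiver is a photodiode that collects all of the light, followed by an electrical filter with cutoff $W$ and Gaussian thermal noise. We prove that for long frames, when the power grows and everything else is fixed, the capacity is $2W\ln s+O(\ln\ln s)$, where $s$ is the signal to noise ratio. This growth rate is four times that of the per-sample theory, and twice the best that any receiver can obtain from the linear fiber. The gain arises because the Kerr effect moves the signal-noise beat out of the electrical band while leaving the transmitted intensity intact. If $B$ grows with the power, in any way up to $Ws/\ln^3s$, the capacity is still at least $\frac43W\ln s-O(\ln\ln s)$. These comparisons refer to the bandwidth of the terminals, not to the broadened optical spectrum.
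\end{abstract}

\maketitle

\textit{Introduction} A linear Gaussian channel of bandwidth $W$ and signal to noise ratio (SNR) $s$ carries at most $W\ln(1+s)$ nats per second \cite{Shannon}. In optical fiber the Kerr nonlinearity is usually regarded as an obstacle to reaching this value, and the best known achievable rates pass through a maximum as the power grows \cite{Mitra,Tang,Essiambre}. Turitsyn, Derevyanko, Yurkevich and Turitsyn \cite{TDYT} showed that the capacity need not behave in this way. For the fiber with zero average dispersion, analyzed earlier by Mecozzi \cite{Mecozzi}, they proved that one time sample carries at least $\frac12\ln s+O(1)$ nats. The factor $\frac12$ is sharp for one sample, because the phase is lost at high power \cite{YK}. The same factor appears in a lower bound for a sampled dispersive model \cite{SY}.

In \cite{TDYT} the capacity for bandlimited signals was obtained by multiplying the per-sample result by $W$. This step has been disputed, since the spectrum broadens during propagation. Wei and Plant \cite{Wei} asked whether unbounded growth survives a limit on the bandwidth. Kramer \cite{Kramer}, using a simplified law for the accumulated noise, showed that a noisy receiver which bandlimits the optical \emph{field} obtains at most $\frac12W\ln s$ to leading order. He also showed that the rate of this receiver tends to zero if the noise bandwidth grows as $\sqrt s$.

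Some results point the other way. In-line regenerators can raise the capacity above the linear value \cite{TT}. A perturbative calculation \cite{TRT} suggested an excess over $\ln(1+s)$ per unit of input bandwidth (see the discussion in \cite{KYK}). Kramer noted that the nonlinearity can help a wideband receiver, and that noiseless sampling of inputs which are \emph{not} bandlimited gives an infinite rate \cite{Kramer}. For bandlimited inputs to the channel of \cite{TDYT}, we know of no earlier proof of growth faster than $\frac12W\ln s$.

In this Letter we find the growth rate when the bandwidth is limited after photodetection. The field obeys
\begin{equation}
du=i\gamma|u|^2u\,dz+dw(z,t),\qquad 0\le z\le L,\qquad u(0,t)=X(t).
\label{model}
\end{equation}
Time is periodic with period $T$, and $e_k(t)=e^{2\pi ikt/T}$. The numbers $n=WT\ge2$ and $BT\ge n$ are integers. The input and the noise are
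\[
X=\sum_{k=0}^{n-1}X_ke_k,\quad \sum_k\E|X_k|^2\le S,\qquad
w=\sqrt{\frac{N_0}{LT}}\sum_{l\in\mathcal B}\beta_l(z)e_l .
\]
Here $\mathcal B$ is a set of $BT$ consecutive integers containing $0,\dots,n-1$, and the $\beta_l$ are independent complex Brownian motions with $\E|\beta_l(z)|^2=z$. We put
\[
N=N_0W,\qquad s=S/N,\qquad b=B/W .
\]
Let $\Pi$ be the filter that keeps the harmonics $|k|<n$. The receiver records $M=2n-1$ real numbers
\begin{equation}
Y_j=\big(\Pi|u(L,\cdot)|^2\big)(t_j)+\sigma\nu_j,\qquad t_j=jT/M,\quad 0\le j<M,
\label{rec}
\end{equation}
where the $\nu_j$ are independent standard Gaussian variables. Different frames have independent noise, and the capacity is $\mathcal C=T^{-1}\sup I(X;Y)$.

\begin{theorem}
Fix $\gamma LN>0$ and $\sigma/N\ge0$. There are constants $K$ and $s_0$, depending only on these two numbers, such that for all $n\ge2$, $s\ge s_0$ and $1\le b\le s/\ln^3s$,
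\begin{equation}
\mathcal C\ge\Big(W-\frac1T\Big)\Big[\ln\Big(\frac{s^2}{b}+s\sqrt b\Big)-7\ln\ln s-K\Big].
\label{main}
\end{equation}
\end{theorem}

This is the main result. It is complemented by two elementary bounds.

\begin{theorem}
For every $\gamma$, $S>0$ and $b\ge1$, and with $\sigma>0$ in the upper bound,
\begin{equation}
\Big(W-\frac1{2T}\Big)\ln\frac{S^2}{2\pi e\,[\sigma^2+2N(2S+bN)]}\le\mathcal C\le
\Big(2W-\frac1T\Big)\ln\frac{4(S+bN+\sigma)}{\sigma}.
\label{easy}
\end{equation}
\end{theorem}

No constant depends on $T$, so we may let $T\to\infty$ before raising the power. For fixed $b$, $\gamma>0$ and $\sigma>0$, both the lower and the upper limit of $\mathcal C$ then have the form
\begin{equation}
2W\ln s+O(\ln\ln s).
\label{law}
\end{equation}
For $\gamma=0$ no receiver can exceed $W\ln(1+s)$. Moreover $s^2/b+s\sqrt b\ge s^{4/3}$, so for long frames the coefficient of $W\ln s$ is at least $\frac43$ throughout the range of Theorem~1.

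\medskip
\textit{Calculation of the beat noise} For each $t$, It\^o's formula gives
\begin{equation}
|u(z,t)|^2=|X(t)|^2+bNz/L+\zeta(z,t),\qquad \zeta=2\,\re\!\int_0^zu^*\,dw .
\label{ito}
\end{equation}
Thus $|u|^2$ is a squared Bessel process. The solution does not explode, and $|u(z,t)|$ has the law of $|X(t)+w(z,t)|$ \cite{Mecozzi,TDYT}. We use a jointly measurable version of $u$.

Since $\Pi|X|^2=|X|^2$, the numbers $Y_j-bN$ are the samples of $|X|^2$ with mean square error $V+\sigma^2$, averaged over $j$. In terms of Fourier coefficients, the It\^o isometry gives
\begin{equation}
V=\sum_{|k|<n}\E|\zeta_k(L)|^2,\qquad
\frac{d}{dz}\E|\zeta_k|^2=\frac{N_0}{LT}\sum_{l\in\mathcal B}\E\big(|u_{l-k}|^2+|u_{l+k}|^2\big).
\label{rate}
\end{equation}
The mean optical power at $z$ is at most $S+bNz/L$, so for every input
\begin{equation}
V\le2N(2S+bN).
\label{crude}
\end{equation}

Equation (\ref{rate}) shows more: only light within $W$ of the noise band contributes to $V$. Heuristically, self-phase modulation spreads an intensity-modulated signal over a band $\gamma SzW$. For fixed $b$ the contributing power is then of order $1/\gamma z$, and $V$ should grow only logarithmically with $S$. Perturbation theory in the noise cannot justify this, because the nonlinear phase noise grows without bound. We therefore work with the exact joint dynamics of two time samples.

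Until the proof of Theorem~2 we assume the hypotheses of Theorem~1, with $s$ large. The signs $\lesssim$ and $\asymp$ hide constants that depend only on $\gamma LN$ and $\sigma/N$, and $c$ denotes a positive absolute constant. Measure $z$ in units of $L$ and $u$ in units of $\sqrt{S/2}$. The equation becomes $du=i\Phi|u|^2u\,dz+dw$ with $\E|dw|^2=\varepsilon\,dz$. We set
\[
\Phi=\frac{\gamma LS}2\asymp s,\qquad \varepsilon=\frac{2b}s,\qquad
\eta=\sqrt{\frac\varepsilon\Phi}\asymp\frac{\sqrt b}s,\qquad \Lambda=256\ln s .
\]
For large $s$ we have $\eta^2+\varepsilon\Lambda\le1/\Lambda$. As the trial input we take a carrier at the band edge with a weak Gaussian modulation,
\begin{equation}
X=1+\xi,\qquad \xi=(n\Lambda)^{-1/2}\sum_{k=0}^{n-1}\xi_ke_k ,
\label{input}
\end{equation}
where the $\xi_k$ are independent standard complex Gaussian variables. Its power is $1+1/\Lambda\le2$, as required. This is the signal format of the Kramers--Kronig receiver \cite{KK}.

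For $0<|\tau|\le T/2$ let $\rho=(BT)^{-1}\sum_{l\in\mathcal B}e_l(\tau)$ be the correlation coefficient of the noise, and put
\[
h=\min(1,W|\tau|),\qquad g=\min(1,B|\tau|),\qquad h_*=\sqrt{h^2+\eta^2g^2}.
\]
Then $h\le g\le bh$, and
\begin{equation}
|\rho|\lesssim\frac1{B|\tau|},\qquad |1-\rho|\lesssim g,\qquad 1-|\rho|\asymp g^2 .
\label{rho}
\end{equation}
Indeed, summing the geometric series gives $|\rho|\le1/(2B|\tau|)$, and the second bound holds term by term. The third follows from the first when $B|\tau|\ge3/4$. Otherwise it follows from $1-|\rho|^2=2(BT)^{-2}\sum_{l,l'}\sin^2[\pi(l-l')\tau/T]$.

Continue the equation to all $z\ge0$. Write $\rho=|\rho|e^{-i\psi_0}$, so that $|\sin(\psi_0/2)|\lesssim g$, and define
\[
u_1(z)=u(z,t),\qquad u_2(z)=e^{-i\psi_0}u(z,t-\tau),\qquad
R(\tau)=\int_0^\infty e^{-z}\,\E\,\re(u_1^*u_2)\,dz .
\]
By stationarity $R$ does not depend on $t$. The central estimate is the following.

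\begin{proposition}
For the input (\ref{input}), $|R(\tau)|\lesssim\min\{1,\Lambda^5/(\Phi h_*)\}$.
\end{proposition}

We first deduce a bound on $V$. By (\ref{ito}), the covariance of $\zeta(z,t)$ and $\zeta(z,t-\tau)$ grows at the rate $2\varepsilon|\rho|\,\E\,\re(u_1^*u_2)$. The rates in (\ref{rate}) are nonnegative. We may therefore bound $V$ by replacing the restriction $z\le1$ with the weight $e^{1-z}$, and the restriction $|k|<n$ with the weight $2(1-|k|/2n)_+$. This gives
\[
V\le\frac{4e\varepsilon}T\int_{-T/2}^{T/2}K_{2n}(\tau)\,|\rho|\,R(\tau)\,d\tau,\qquad
K_p=\sum_k\Big(1-\frac{|k|}p\Big)_+e_k .
\]
The Fej\'er kernel satisfies $0\le K_{2n}/T\le2W\min\{1,(W\tau)^{-2}\}$. Also $h_*\gtrsim qg$, where $q=b^{-1}+\eta$. Substituting $\lambda=B|\tau|$ we obtain, in the rescaled units,
\begin{align}
V&\lesssim\frac\varepsilon b\left[\int_0^1\min\Big\{1,\frac{\Lambda^5}{\Phi q\lambda}\Big\}d\lambda
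+\frac{\Lambda^5}{\Phi q}\int_1^\infty\min\Big\{1,\frac{b^2}{\lambda^2}\Big\}\frac{d\lambda}\lambda\right]\nonumber\\
&\lesssim\frac{\varepsilon\Lambda^6}{b\,\Phi q}\asymp\frac{\Lambda^6}{s^2/b+s\sqrt b}\,.
\label{V}
\end{align}

\medskip
\textit{Estimate of the two-point correlator} We now prove the Proposition. Each $r_j=|u_j(z)|$ is distributed as the modulus of a complex Gaussian variable with mean $1$ and variance $\Lambda^{-1}+\varepsilon z$. Hence $|R|\lesssim1$, and we may assume that $h_*\ge1/s$.

The pair $(u_1,u_2)$ is a diffusion on $\mathbb C^2$. With $u_j=r_je^{i\phi_j}$, its generator is $A+D$, where
\[
A=\Phi\,(r_1^2\partial_{\phi_1}+r_2^2\partial_{\phi_2}),\qquad
D=\frac\varepsilon4\big(\nabla_1^2+\nabla_2^2+2|\rho|\,\nabla_1\!\cdot\!\nabla_2\big).
\]
Integrals written without a measure are Lebesgue integrals over $\mathbb C^2$. For this measure $A$ is antisymmetric, and $-D$ has the quadratic form $\int\Gamma(F)$, where
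\begin{equation}
\Gamma(F)=\frac\varepsilon4\Big[|\rho|\,|\nabla_1F+\nabla_2F|^2+(1-|\rho|)|\nabla F|^2\Big]
\asymp\varepsilon\Big[|\nabla_1F+\nabla_2F|^2+g^2|\nabla F|^2\Big].
\label{Gamma}
\end{equation}
We write $\|F\|_*^2=\int[F^2+\Gamma(F)]$.

Call a function \emph{invariant} if it depends only on
\[
x=\frac{r_1-r_2}2,\qquad y=\frac{r_1+r_2}2,\qquad \psi=\phi_1-\phi_2 .
\]
For such functions $A=4\Phi xy\,\partial_\psi$, and the volume element is $J\,dx\,dy\,d\psi$ with $J=4\pi r_1r_2$. Evaluating the gradients at $\phi_1=-\phi_2=\psi/2$ we find
\[
|\nabla_1F+\nabla_2F|^2=
\Big(\cos\tfrac\psi2\,F_y-\frac{2y\sin\frac\psi2}{r_1r_2}F_\psi\Big)^2+
\Big(\sin\tfrac\psi2\,F_x-\frac{2x\cos\frac\psi2}{r_1r_2}F_\psi\Big)^2 .
\]
Put
\[
\omega^2=g^2+\sin^2\tfrac\psi2,\qquad \theta=\frac{\sin\psi}{r_1r_2\,\omega^2},\qquad Z=\partial_x-x\theta\,\partial_\psi .
\]
Then $\omega^2ZF$ equals $g^2F_x$ plus $\sin\frac\psi2$ times the second bracket above. Consequently, in the region $\Omega=\{\frac14\le r_1,r_2\le2\}$,
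\begin{equation}
\varepsilon\omega^2(ZF)^2\lesssim\Gamma(F)\lesssim\varepsilon\big[F_y^2+\omega^2F_x^2+(\omega^2+x^2)F_\psi^2\big].
\label{two}
\end{equation}

Let $\mathcal O$ be the set where $\max_j|r_j-1|>\frac14$. Fix a smooth function $\chi(r_1,r_2)\in[0,1]$ that equals $1$ outside $\mathcal O$ and is supported in $\Omega_0=\{\frac12\le r_1,r_2\le\frac32\}$. Define
\[
f=\chi\,r_1r_2\cos\psi,\qquad
F(a_1,a_2)=\int_0^\infty e^{-z}\,\E\big[f(u_1(z),u_2(z))\,\big|\,u_j(0)=a_j\big]\,dz .
\]
For $z\le\Lambda$ our pair lies in $\mathcal O$ with probability at most $2e^{-\Lambda/32}=2s^{-8}$. Let $\mu_0$ be its density at $z=0$. The Cauchy--Schwarz inequality gives
\begin{equation}
R=\int\mu_0F+O(s^{-4}).
\label{RF}
\end{equation}

The function $F$ is bounded and invariant. Since $|\rho|<1$, the generator is elliptic, so $F$ is a smooth solution of $(1-A-D)F=f$. Multiply this equation by $\varphi^2F$, where $\varphi$ is a compactly supported function of $r_1^2+r_2^2$. The term with $A$ drops out, leaving $\|\varphi F\|_*^2=\int\varphi^2fF+\int F^2\Gamma(\varphi)$. As $F$ is bounded, we may pass to $\varphi=\exp[-\lambda(1+r_1^2+r_2^2)^{1/2}]$, for which $\Gamma(\varphi)\le\lambda^2\varphi^2$. Absorbing the last term and letting $\lambda\to0$, we get from Fatou's lemma
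\begin{equation}
\|F\|_*^2\le\int fF<\infty .
\label{energy}
\end{equation}

The next lemma says that $F$ is small when tested against any regular function with zero mean in $\psi$. We bound the resolvent by means of trial flows, a device familiar from convection-diffusion problems and lattice gases \cite{FP,LQSY}. Here the transport vanishes at $x=0$, and the diffusion across that line nearly vanishes at $\psi=0$. The flow must be adapted to both degeneracies, and to the initial density, which is concentrated near $\psi_0$. We therefore introduce the scales
\[
\omega_0^2=h_*^2+\sin^2\frac{\psi-\psi_0}2,\qquad \frac1\ell=\frac1\omega+\frac1{\omega_0},\qquad
\delta=(\eta^2\omega^2\ell)^{1/3}.
\]
We have $\omega\lesssim g+\omega_0\lesssim\omega_0/\eta$, whence $\eta\omega\lesssim\ell$. Also $\omega,\omega_0\gtrsim h_*\gtrsim1/\Phi$ and $\eta\gtrsim1/\Phi$. It follows that
\begin{equation}
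\frac1\Phi\lesssim\ell\le\omega,\qquad \frac\ell\Phi\lesssim\delta\lesssim\ell,\qquad \delta\le\frac18,\qquad
\int_{-\pi}^{\pi}\frac{d\psi}\ell\lesssim\Lambda .
\label{scales}
\end{equation}
Further, $|\omega'|+\omega|\omega''|\lesssim1$, and likewise for $\omega_0$. Hence $\ell|\delta'|+\ell^2|\delta''|\lesssim\delta$. For a function of $(x,y,\psi)$ let
\[
[G]=\max_{i+j+k\le2}\ \sup\ \ell^{\,i}|x|^j\,\big|\partial_\psi^i\partial_x^j\partial_y^kG\big| .
\]

\begin{lemma}
We have $\|F\|_*^2\lesssim\Lambda/\Phi$. Every smooth invariant $G$ supported in $\Omega_0$ satisfies
\[
\Big|\int F\,\partial_\psi G\Big|\lesssim\frac\Lambda\Phi\,[G].
\]
\end{lemma}

\noindent\textit{Proof.} Suppose that $[G]\le1$ and put $Q=JG$, extended by zero. Choose a smooth $\chi_0$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Choose a smooth $\chi_1$ supported in $[1,2]$ with integral $1$. Define
\[
U=Q\,\chi_0(x/\delta)-\chi_1(x/\delta)\int Q(\lambda\delta,y,\psi)\chi_0(\lambda)\,d\lambda,\qquad
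H=\int_{-\infty}^xU\,dx' .
\]
The chain rule and the bounds on $\delta',\delta''$ give $[Q]+[U]\lesssim1$. The difference $Q-U$ vanishes for $|x|\le\delta$. Since $\int U\,dx=0$, both $U$ and $H$ are supported in $\{|x|\le2\delta,\ \frac12\le y\le\frac32\}\subset\Omega$. Therefore
\begin{equation}
|H_\psi|+|H_{\psi y}|+\delta|H_{\psi x}|+\ell|H_{\psi\psi}|\lesssim\delta/\ell .
\label{H}
\end{equation}

Let $\iiint$ denote integration with respect to $dx\,dy\,d\psi$. Two integrations by parts give $\iiint H_xF_\psi=\iiint H_\psi F_x$. Using $Q=(Q-U)+H_x$ and $F_x=ZF+x\theta F_\psi$, we obtain
\begin{equation}
-\int F\,\partial_\psi G=\iiint QF_\psi=\iiint H_\psi\,ZF+\int m\,AF,\qquad
m=\frac{(Q-U)/x+\theta H_\psi}{4\Phi yJ}.
\label{split}
\end{equation}
By (\ref{H}) and (\ref{scales}),
\[
\iiint\frac{H_\psi^2}{\varepsilon\omega^2}\lesssim\int\frac{\delta^3\,d\psi}{\varepsilon\omega^2\ell^2}
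=\int\frac{d\psi}{\Phi\ell}\lesssim\frac\Lambda\Phi .
\]
By (\ref{two}), the first term on the right of (\ref{split}) is thus $O(\sqrt{\Lambda/\Phi}\,\|F\|_*)$.

The function $m$ is smooth and supported in $\Omega$. There $|\theta|+|\theta_x|+|\theta_y|+\omega|\theta_\psi|\lesssim1/\omega$. Since $\delta^2\lesssim\omega\ell$, Eq.~(\ref{H}) and the bound on $[Q-U]$ give
\[
|m|+|m_y|+(|x|+\delta)|m_x|+\ell|m_\psi|\lesssim\frac1{\Phi(|x|+\delta)} .
\]
Hence $\int|m|\lesssim\Lambda/\Phi$. Integrating (\ref{two}) over $x$ and $y$, we also get
\[
\|m\|_*^2\lesssim\frac1{\Phi^2}\int\Big(\frac1\delta+\frac{\varepsilon\omega^2}{\delta^3}
+\frac{\varepsilon\omega^2}{\delta\ell^2}+\frac\varepsilon{\ell^2}\Big)d\psi\lesssim\frac\Lambda\Phi .
\]
Here the second term in the bracket equals $\Phi/\ell$, and the other three are $O(\Phi/\ell)$ by (\ref{scales}). The equation $AF=F-DF-f$ yields $|\int mAF|\le\|m\|_*\|F\|_*+\int|mf|$. Altogether,
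\begin{equation}
\Big|\int F\,\partial_\psi G\Big|\lesssim\Big(\sqrt{\Lambda/\Phi}\,\|F\|_*+\Lambda/\Phi\Big)[G].
\label{pre}
\end{equation}
Now take $G=\chi r_1r_2\sin\psi$, for which $\partial_\psi G=f$ and $[G]\lesssim1$. Together with (\ref{energy}), this gives $\|F\|_*^2\lesssim\Lambda/\Phi$. Substitution into (\ref{pre}) proves the Lemma. $\square$

\smallskip
It remains to estimate $\int\mu_0F$. For $0\le\alpha\le1/\Lambda$, let $\mu_\alpha$ be the density obtained by adding independent complex Gaussian variables of variance $\alpha$ to $u_1(0)$ and $u_2(0)$. Then $\partial_\alpha\mu_\alpha=\frac14\nabla^2\mu_\alpha$. Put $h_\alpha^2=h^2+\alpha$ and $\alpha_0=\eta^2g^2$, so that $h_{\alpha_0}=h_*$.

The covariance matrix of $\sqrt\Lambda\,\big(\xi(t),[\xi(t-\tau)-\xi(t)]/h\big)$ has bounded entries. Its determinant is bounded below, by the last relation in (\ref{rho}) with $W$ in place of $B$. After the added variables are included, we therefore have
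\begin{equation}
\mu_\alpha=h_\alpha^{-2}\,\mathcal G\Big(u_1-1,\frac{e^{i\psi_0}u_2-u_1}{h_\alpha}\Big),\qquad
|\partial^j\mathcal G(v)|\lesssim\Lambda^{2+j/2}e^{-c|v|^2}\quad(j\le4).
\label{gauss}
\end{equation}
Here $\mathcal G$ is a centered Gaussian density whose covariance lies between $c/\Lambda$ and $1/c$, and $\partial^j$ is any derivative of order $j$. The covariance of $\mu_\alpha$ is at least $ch_\alpha^2/\Lambda$. For $\alpha\ge\alpha_0$, the Gaussian tail bound and the Cauchy--Schwarz inequality thus give
\begin{equation}
\int_{\mathcal O}\mu_\alpha\le2s^{-8},\qquad
\int_{\mathcal O}|\partial^2\mu_\alpha|\lesssim\Lambda h_*^{-2}s^{-4}\le\Lambda s^{-2}.
\label{tail}
\end{equation}

Let $p_\alpha$ be the average of $\mu_\alpha$ over common rotations of $u_1$ and $u_2$, and let $\bar p_\alpha$ be the average of $p_\alpha$ over $\psi$. The second argument of $\mathcal G$ in (\ref{gauss}) is $e^{i\phi_1}a/h_\alpha$, where $a=r_2e^{-i(\psi-\psi_0)}-r_1$. In $\Omega$ all derivatives of $a$ are bounded, $|a_y|\lesssim|a|$, $a_{yy}=0$, and $|a|^2\asymp x^2+\sin^2\frac{\psi-\psi_0}2$. So in $\Omega$, for derivatives of total order at most $4$,
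\begin{align}
|\partial_\psi^i\partial_x^j\partial_y^kp_\alpha|&\lesssim\Lambda^4h_\alpha^{-2-i-j}
\exp\Big[-c\Big(x^2+\sin^2\frac{\psi-\psi_0}2\Big)\Big/h_\alpha^2\Big],\nonumber\\
|\partial_x^j\partial_y^k\bar p_\alpha|&\lesssim\Lambda^4h_\alpha^{-1-j}\exp(-cx^2/h_\alpha^2).
\label{p}
\end{align}
Since $F$ is invariant,
\begin{equation}
\int\mu_0F=\int(\mu_0-\mu_{\alpha_0})F+\int(p_{\alpha_0}-\bar p_{\alpha_0})F+\int\bar p_{\alpha_0}F .
\label{three}
\end{equation}
We show that each of the three terms is $O(\Lambda^5/(\Phi h_*))$.

For the first term, (\ref{gauss}) gives $\|\nabla\mu_\alpha\|_2\lesssim\Lambda^{5/2}h_\alpha^{-2}$. The Lemma and (\ref{Gamma}) give $\|\nabla F\|_2\lesssim\sqrt\Lambda/(\Phi\eta g)$. By the heat equation for $\mu_\alpha$, the term is at most
\[
\frac14\int_0^{\alpha_0}\|\nabla\mu_\alpha\|_2\|\nabla F\|_2\,d\alpha
\lesssim\frac{\Lambda^3}{\Phi\eta g}\ln\Big(1+\frac{\eta^2g^2}{h^2}\Big)\lesssim\frac{\Lambda^4}{\Phi h_*}.
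\]
In the last step we bounded the logarithm by $\eta g/h$ when $\eta g\le h$, and by $\ln(1+b^2)\lesssim\Lambda$ otherwise.

For the second term, take $G=\chi\int_{\psi_0}^\psi(p_{\alpha_0}-\bar p_{\alpha_0})\,d\psi'$, which is periodic in $\psi$. By (\ref{p}) and $\ell\le\omega_0$, we have $[G]\lesssim\Lambda^4/h_*$. The Lemma bounds the part of the integral with the factor $\chi$. The part with $1-\chi$ is $O(s^{-8})$ by (\ref{tail}).

For the third term, note that $A\bar p_\alpha=0$ and
\[
\frac\varepsilon4\nabla^2\bar p_\alpha=(D-A)\bar p_\alpha-\kappa_\alpha,\qquad
\kappa_\alpha=\frac{\varepsilon|\rho|}2\cos\psi\;\partial_{r_1}\partial_{r_2}\bar p_\alpha .
\]
Testing the equation for $F$ against the Schwartz function $\bar p_\alpha$ gives $\int F(1-D+A)\bar p_\alpha=\int f\bar p_\alpha=0$. With $\alpha=\alpha_0+\varepsilon z$, the derivative of $e^{-z}\int\bar p_\alpha F$ in $z$ is therefore $-e^{-z}\int\kappa_\alpha F$. Hence
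\[
\int\bar p_{\alpha_0}F=\int_0^\Lambda e^{-z}\Big(\int\kappa_{\alpha_0+\varepsilon z}F\Big)dz+O(e^{-\Lambda}).
\]
Now $\chi\kappa_\alpha=\partial_\psi G$ with $G=\frac12\varepsilon|\rho|\chi\sin\psi\,\partial_{r_1}\partial_{r_2}\bar p_\alpha$, and $[G]\lesssim\Lambda^4\varepsilon h_\alpha^{-3}$ by (\ref{p}). The Lemma and (\ref{tail}) give
\[
\Big|\int\bar p_{\alpha_0}F\Big|\lesssim\frac{\Lambda^5}\Phi\int_0^\infty\frac{\varepsilon\,dz}{(h_*^2+\varepsilon z)^{3/2}}+\frac\Lambda{s^2}
\lesssim\frac{\Lambda^5}{\Phi h_*}.
\]
Together with (\ref{RF}) and (\ref{three}), this proves the Proposition, and with it (\ref{V}). $\square$

\medskip
\textit{Lower estimate of the Shannon capacity} We now prove Theorem~1. Let $\|\cdot\|$ be the root mean square over time and over all randomness. The trigonometric polynomial that interpolates the rescaled numbers $Y_j-bN$ differs from $P=|1+\xi|^2$ by an error of norm
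\[
e_0=\big(V+4\sigma^2/S^2\big)^{1/2}.
\]
Let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $(Y,\xi_0)$, and let $\tilde P=|1+\tilde\xi|^2$. Then $\|P-\tilde P\|\le2e_0$.

The difference $\xi-\tilde\xi$ contains only positive harmonics, so $\|2\,\re(\xi-\tilde\xi)\|=\sqrt2\,\|\xi-\tilde\xi\|$. Also $P-\tilde P=2\,\re(\xi-\tilde\xi)+|\xi|^2-|\tilde\xi|^2$, and pointwise
\[
\big||\xi|^2-|\tilde\xi|^2\big|\le|\xi-\tilde\xi|+|\xi|^2\,\mathbf 1_{|\xi|>1/2}+|\tilde\xi|^2\,\mathbf 1_{|\tilde\xi|>1/2}.
\]
The variable $|\xi(t)|^2$ is exponential with mean $1/\Lambda$, so each of the last two terms has norm at most $e^{-\Lambda/8}$. We conclude that
\[
(\sqrt2-1)\,\|\xi-\tilde\xi\|\le2e_0+2e^{-\Lambda/8}.
\]
The minimum mean square error in estimating $\xi$ from $(Y,\xi_0)$ is $\mathcal E=\frac12\|\xi-\tilde\xi\|^2$. Since $s^2/b+s\sqrt b\le2s^2$, Eq.~(\ref{V}) gives $\mathcal E\lesssim\Lambda^6/(s^2/b+s\sqrt b)$.

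The $n-1$ nonconstant harmonics of $\xi$ are independent of $\xi_0$, and have total variance $(n-1)/(n\Lambda)\ge1/(2\Lambda)$. The Gaussian law has the largest entropy for a given mean square. Therefore
\[
I(X;Y)\ge I(\xi_1,\dots,\xi_{n-1};Y\,|\,\xi_0)\ge(n-1)\ln\frac1{2\Lambda\mathcal E}.
\]
Dividing by $T$ gives (\ref{main}). $\square$

\medskip
\textit{General bounds on the channel capacity} For Theorem~2 we return to the original units, and write $\mathcal H$ for differential entropy. Let $\mathsf K$ be the real circulant $M\times M$ matrix with eigenvalues $1-|k|/n$, $|k|<n$. Its determinant is $(n!/n^n)^2\ge e^{-M}$.

The lower bound combines two known ideas. The intensity of a bandlimited field carries nearly all of its degrees of freedom \cite{MS}, and nonnegative pulses with exponential weights give good intensity codes \cite{ZZ}. Take $P(t)=M^{-1}\sum_ja_jK_n(t-t_j)$, where the $a_j$ are independent exponential variables of mean $S$. By the Fej\'er--Riesz theorem, this nonnegative trigonometric polynomial equals $|X|^2$ for an input $X$ with harmonics $0,\dots,n-1$. We choose the minimum-phase one, whose mean power is $S$.

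The vector of samples of $P$ is $\mathsf Ka$, and its entropy is at least $M\ln(eS)-M=M\ln S$. Its entropy given $Y$ is at most $\frac M2\ln[2\pi e(V+\sigma^2)]$. With (\ref{crude}), this proves the lower bound.

For the upper bound, take any input. The number $(\mathsf KY)_j$ equals $T^{-1}\int K_n(t_j-t)|u(L,t)|^2dt\ge0$ plus a centered Gaussian variable of variance at most $\sigma^2$. Hence the average over $j$ of $\E|(\mathsf KY)_j|$ is at most $S+bN+\sigma$. The Laplace law has the largest entropy for a given mean modulus, so
\[
\mathcal H(Y)\le M+M\ln[2e(S+bN+\sigma)].
\]
On the other hand, $\mathcal H(Y|X)\ge\frac M2\ln(2\pi e\sigma^2)$. The upper bound follows because $2e^2/\sqrt{2\pi e}<4$. $\square$

\medskip
\textit{Discussion and conclusions} The capacity of the zero-dispersion waveform channel is not the per-sample capacity times the bandwidth. The factor of four in (\ref{law}) has two sources. First, the intensity has $2W$ real degrees of freedom per second, of which the per-sample receiver uses $W$. Second, the nonlinearity raises the effective SNR of each of them from $s$ to nearly $s^2$. The upper bound in (\ref{easy}) also holds without amplifier noise, so at fixed $B$ that noise costs only $O(\ln\ln s)$ nats per second.

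No band has to be entirely free of noise. Apart from the total noise power, the proof of Theorem~1 uses only the properties (\ref{rho}). These also hold for mode powers proportional to $e^{-|l|/BT}$, $l\in\mathbb Z$, for which $1/\rho=1+\sin^2(\pi\tau/T)/\sinh^2(1/2BT)$.

The position of the filter is essential. Kramer's bounds \cite{Kramer} concern a filter placed before detection, which discards the broadened light. For $b\asymp\sqrt s$ his rate tends to zero, whereas (\ref{main}) gives $\frac32W\ln s$ to leading order. We thus answer the question of Wei and Plant \cite{Wei} for band limits on the transmitter, the noise and the receiver electronics, but not for optical filters. Nor is there a conflict with the bound $\ln(1+s)$ of \cite{KYK}, which is normalized by the largest bandwidth that the field reaches in the fiber.

The results have three limitations. First, like \cite{TDYT}, the model (\ref{model}) neglects loss and dispersion at all frequencies. The gain over the linear channel relies on light that leaves the amplifier band without being attenuated, which a real link allows only up to some power \cite{Kramer}. The lower bound of Theorem~2 does not use this mechanism, and gives $W\ln s-O(1)$ for long frames whenever $b=O(s)$. Second, Theorem~1 is asymptotic, and we have made no attempt to obtain practical values of $K$ and $s_0$. Third, the matching upper bound is proved only for the receiver (\ref{rec}) with $\sigma>0$ and fixed $b$. For a receiver that observes the whole optical field without noise, (\ref{main}) remains a lower bound, and the exact growth rate is open.

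\end{document}
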